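# A Short Proof of Statistical Validity for Ranking and Selection with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Hong, and Zhang proposed two-stage procedures for ranking and selection with covariates under a linear model with normal errors. Their main theorem says that the procedures attain a prescribed average probability of correct selection. We give a short, self-contained proof, for both homoscedastic and heteroscedastic errors, with the original assumptions and constants. Existing arguments need a correlation inequality, Slepian's or Kimball's, because the best alternative enters every comparison. We condition on the other alternatives instead. It then suffices to observe that a product of numbers in $[0,1]$ is at most any one of its factors. The proof also repairs an incorrect independence claim in the original argument.

## 1. Introduction

Ranking and selection (R&S) uses simulation to find which of $k$ alternatives has the highest mean. When decisions are personalized, as in choosing a treatment for a patient, the answer depends on the individual's covariates. Shen, Hong, and Zhang (2021), henceforth SHZ, formulate this problem as *ranking and selection with covariates* (R&S-C). Their Procedures TS and TS$^+$ fit a linear model to each alternative offline and return a selection policy. Their main result (Theorem 1, with its heteroscedastic version, Theorem 2) is a finite-sample guarantee. For a random individual, the policy selects an alternative within $\delta$ of the best with probability at least $1-\alpha$.

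A proof has to handle two kinds of dependence. The sample sizes depend on the data, and Stein's (1945) argument deals with that. In addition, the $k-1$ comparisons with the best alternative all share its estimate. This second dependence is customarily handled by a correlation inequality. We show that none is needed.

### 1.1. Main Contributions

First, we reduce the joint comparison to pairwise comparisons in one line (Lemma 1). Once the estimates of the rivals are fixed, the best alternative only has to beat the largest of them. The resulting inequality holds pointwise, so it needs no normality, covariance calculation, or induction on $k$.

Second, we derive both validity theorems from this observation and a single version of Stein's argument (Lemma 2), which we prove in full. The only outside facts used are Fubini's theorem, the orthogonal invariance of a standard normal vector, and the normality of sums of independent normal variables.

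Third, we correct two points in SHZ. Their proof of Theorem 1 uses an independence property that fails when there are more design points than covariates (Remark 2). Their asymptotic extension to non-normal errors does not hold as stated (§4.3). We do not revisit their results on least favorable configurations or experimental design. All numbering refers to the arXiv version of SHZ.

### 1.2. Related Literature

Procedures TS and TS$^+$ descend from the procedure of Rinott (1978), which uses the indifference-zone formulation of Bechhofer (1954). Kim and Nelson (2006) and Hong et al. (2021) survey this area. Recent guarantees for R&S-C, such as those of Ding et al. (2026), concern different, sequential procedures.

There are three standard ways to pass from pairwise to joint comparisons. The first, which SHZ take, checks that the differences of the estimates are conditionally multivariate normal with nonnegative covariances and then invokes Slepian's (1962) inequality. The second conditions on the best alternative and applies Kimball's (1951) inequality for products of monotone functions; see also Dunnett and Sobel (1955) and Esary et al. (1967). This is the most elementary earlier route we know. Written out, it requires Chebyshev's association inequality, proved by symmetrization, followed by an induction on the number of factors. The third is Bonferroni's inequality, which gives a weaker bound for $k\ge3$ and so does not justify the constants of SHZ.

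The statement of Lemma 1 is therefore classical, and our simplification lies in its proof. The numerical fact behind that proof is familiar as the comparison between the Fréchet–Hoeffding upper bound and the independence copula (Nelsen 2006). We have not seen it used in this way in R&S, although so short an argument may have been noticed elsewhere. Working with differences of estimation errors is standard; see Nelson and Matejcik (1995) and Eckman and Henderson (2018). Lemma 2 is Stein's argument in geometric form. The procedures, their constants, and the use of the smallest order statistic in Theorem 2 are due to SHZ.

We formulate the problem in §2, treat the linear models in §3, state the theorems in §4, and conclude in §5. The e-companion at the end contains the proofs.

## 2. Problem Formulation

There are $k\ge2$ alternatives, with mean performances $\mu_1(\mathbf x),\dots,\mu_k(\mathbf x)$ at covariate value $\mathbf x\in\Theta\subset\mathbb R^d$. A procedure produces estimates $\widehat\mu_i(\mathbf x)$ and selects an index $\widehat{i^*}(\mathbf x)$ that maximizes them. Ties may be broken in any way.

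### 2.1. Probability of Correct Selection

Fix an indifference-zone parameter $\delta>0$. The event of correct selection at $\mathbf x$ is

$$
\mathrm{CS}(\mathbf x):=\Big\{\max_i\mu_i(\mathbf x)-\mu_{\widehat{i^*}(\mathbf x)}(\mathbf x)<\delta\Big\}.
$$

The covariate vector $\mathbf X$ of a future individual has a known distribution on $\Theta$ and is independent of the simulation output. Define

$$
\mathrm{PCS}(\mathbf x):=\mathbb P(\mathrm{CS}(\mathbf x)),\qquad \mathrm{PCS}_{\mathrm E}:=\mathbb E[\mathrm{PCS}(\mathbf X)].
$$

### 2.2. Reduction to Pairwise Comparisons

The following lemma is proved in §EC.1.

**Lemma 1.** *Fix $\mathbf x$ and label the alternatives so that $\mu_1(\mathbf x)$ is a largest mean. If the errors $e_i:=\widehat\mu_i(\mathbf x)-\mu_i(\mathbf x)$, $i=1,\dots,k$, are independent, then*

$$
\mathbb P(\mathrm{CS}(\mathbf x))\ \ge\ \prod_{i=2}^k\mathbb P(e_i-e_1<\delta).
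$$

**Remark 1.** The choice of conditioning is what shortens the proof. Conditioning on $e_1$ leaves a product of $k-1$ functions of the same random variable, and a correlation inequality is needed to separate them. Conditioning on $e_2,\dots,e_k$ leaves a single factor. Inserting the other $k-2$ factors can only decrease it, and the resulting factors are already independent.

## 3. Linear Models and Stein's Argument

### 3.1. Fixed Design

Simulation takes place at design points $\mathbf x_1,\dots,\mathbf x_m\in\Theta$, where $m\ge d$. Let $\mathcal X$ be the $m\times d$ matrix with rows $\mathbf x_j^\top$, and suppose that $\mathcal X^\top\mathcal X$ is nonsingular. Replication $\ell$ of alternative $i$ is the vector $\mathbf Y_{i\ell}=(Y_{i\ell}(\mathbf x_1),\dots,Y_{i\ell}(\mathbf x_m))^\top$.

**Assumption 1.** *For each $i$, there are unknown $\boldsymbol\beta_i\in\mathbb R^d$ and $\sigma_i\in[0,\infty)$ such that $\mu_i(\mathbf x)=\mathbf x^\top\boldsymbol\beta_i$ and $\mathbf Y_{i\ell}=\mathcal X\boldsymbol\beta_i+\sigma_i\mathbf Z_{i\ell}$. The $\mathbf Z_{i\ell}$ are independent standard normal vectors in $\mathbb R^m$.*

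For $\mathbf x\in\mathbb R^d$, put $V(\mathbf x):=\mathbf x^\top(\mathcal X^\top\mathcal X)^{-1}\mathbf x$ and $\mathbf a:=\mathcal X(\mathcal X^\top\mathcal X)^{-1}\mathbf x$. Then

$$
\mathbf a^\top\mathcal X=\mathbf x^\top,\qquad \|\mathbf a\|^2=V(\mathbf x). \tag{1}
$$

### 3.2. The Two-Stage Estimator

Fix an integer $n_0\ge2$ and a constant $h$, and let $\nu:=n_0m-d$. The first $n_0$ replications give the least-squares estimates

$$
\widehat{\boldsymbol\beta}_{i0}=\frac1{n_0}(\mathcal X^\top\mathcal X)^{-1}\mathcal X^\top\sum_{\ell=1}^{n_0}\mathbf Y_{i\ell},\qquad
S_i^2=\frac1\nu\sum_{\ell=1}^{n_0}\big\|\mathbf Y_{i\ell}-\mathcal X\widehat{\boldsymbol\beta}_{i0}\big\|^2. \tag{2}
$$

The total sample size and the final estimate are

$$
N_i=\max\big\{\lceil h^2S_i^2/\delta^2\rceil,\,n_0\big\},\qquad
\widehat{\boldsymbol\beta}_i=\frac1{N_i}(\mathcal X^\top\mathcal X)^{-1}\mathcal X^\top\sum_{\ell=1}^{N_i}\mathbf Y_{i\ell}. \tag{3}
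$$

The next lemma is proved in §EC.2.

**Lemma 2.** *Under Assumption 1, for each $i$ there is a variable $\xi_i\sim\chi^2_\nu$, determined by $\mathbf Z_{i1},\dots,\mathbf Z_{in_0}$, with the following property. For every $\mathbf x\in\mathbb R^d$, the conditional law of $\mathbf x^\top(\widehat{\boldsymbol\beta}_i-\boldsymbol\beta_i)$ given $\xi_i$ is $\mathcal N(0,v_i)$, where*

$$
h^2v_i\le\delta^2\,\nu V(\mathbf x)/\xi_i. \tag{4}
$$

**Remark 2.** Lemma 1 of SHZ requires $S_i^2$ to be independent of the first-stage mean vector $\overline{\mathbf Y}_i$, and their Remark 7 asserts that it is. This is false when $m>d$ and $\sigma_i>0$. With $H$ the orthogonal projection onto the column space of $\mathcal X$,

$$
\mathbb E\big[\nu S_i^2\mid\overline{\mathbf Y}_i\big]=m(n_0-1)\sigma_i^2+n_0\big\|(I-H)\overline{\mathbf Y}_i\big\|^2,
$$

which is not constant. Their theorem is unaffected, because only independence from $H\overline{\mathbf Y}_i$ is needed. That is what §EC.2 uses.

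## 4. Two-Stage Procedures

Let $\Phi$ be the standard normal distribution function. For $c>0$ and a density $g$ on $(0,\infty)$, define

$$
Q(h,c,g):=\int_0^\infty\left[\int_0^\infty\Phi\!\left(\frac{h}{\sqrt{c\,(t^{-1}+s^{-1})}}\right)g(s)\,\mathrm ds\right]^{k-1}g(t)\,\mathrm dt .
$$

For $c=0$, take the limit as $c\downarrow0$.

### 4.1. The Procedure and Statistical Validity

**Procedure TS (SHZ).**

- **Setup:** Choose $\alpha$, $\delta$, $n_0$, and $\mathcal X$. With $\eta$ the $\chi^2_\nu$ density, let $h$ solve $\mathbb E[Q(h,\nu V(\mathbf X),\eta)]=1-\alpha$.
- **First stage:** Run $n_0$ replications of each alternative and compute (2).
- **Second stage:** Continue alternative $i$ up to $N_i$ replications and compute $\widehat{\boldsymbol\beta}_i$ as in (3).
- **Selection:** At $\mathbf x$, select a maximizer of $\widehat\mu_i(\mathbf x)=\mathbf x^\top\widehat{\boldsymbol\beta}_i$.

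The following is Theorem 1 of SHZ, stated together with the pointwise bound behind it. The proof is in §EC.3.

**Theorem 1.** *Under Assumption 1, Procedure TS satisfies $\mathrm{PCS}(\mathbf x)\ge Q(h,\nu V(\mathbf x),\eta)$ for every $\mathbf x\in\Theta$. Hence $\mathrm{PCS}_{\mathrm E}\ge1-\alpha$.*

### 4.2. Handling Heteroscedastic Errors

**Assumption 2.** *The model is that of Assumption 1, with $\sigma_i$ replaced by an unknown matrix $\mathrm{Diag}(\sigma_i(\mathbf x_1),\dots,\sigma_i(\mathbf x_m))$ whose diagonal entries lie in $[0,\infty)$.*

Let $\gamma_{(1)}$ be the density of the minimum of $m$ independent $\chi^2_{n_0-1}$ variables.

**Procedure TS$^+$ (SHZ).**

- **Setup:** Choose $\alpha$, $\delta$, $n_0$, and $\mathcal X$. Let $h_{\mathrm{Het}}$ solve $\mathbb E[Q(h_{\mathrm{Het}},(n_0-1)V(\mathbf X),\gamma_{(1)})]=1-\alpha$.
- **First stage:** For each $i$ and $j$, take $n_0$ observations of alternative $i$ at $\mathbf x_j$. Let $S_{ij}^2$ be their sample variance, with divisor $n_0-1$.
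- **Second stage:** Continue up to $N_{ij}=\max\{\lceil h_{\mathrm{Het}}^2S_{ij}^2/\delta^2\rceil,n_0\}$ observations, and let $\widehat Y_{ij}$ be their mean. Put $\widehat{\boldsymbol\beta}_i=(\mathcal X^\top\mathcal X)^{-1}\mathcal X^\top(\widehat Y_{i1},\dots,\widehat Y_{im})^\top$.
- **Selection:** At $\mathbf x$, select a maximizer of $\widehat\mu_i(\mathbf x)=\mathbf x^\top\widehat{\boldsymbol\beta}_i$.

The next result contains Theorem 2 of SHZ and is proved in §EC.4.

**Theorem 2.** *Under Assumption 2, Procedure TS$^+$ satisfies $\mathrm{PCS}(\mathbf x)\ge Q(h_{\mathrm{Het}},(n_0-1)V(\mathbf x),\gamma_{(1)})$ for every $\mathbf x\in\Theta$. Hence $\mathrm{PCS}_{\mathrm E}\ge1-\alpha$.*

**Remark 3.** The pointwise bounds hold for any values of $h$ and $h_{\mathrm{Het}}$. Replacing the expectation in either setup step by a minimum over $\Theta$ therefore gives $\mathrm{PCS}(\mathbf x)\ge1-\alpha$ for all $\mathbf x\in\Theta$. These are the finite-sample guarantees in §EC.6 of SHZ.

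### 4.3. Non-Normal Errors

Theorems 3 and 4 of SHZ assert that $\liminf_{\delta\to0}\mathrm{PCS}_{\mathrm E}\ge1-\alpha$ for all centered errors of finite variance. With $n_0$ fixed, as it is there, this assertion fails.

Take $k=2$, $m=d=1$, and $\mathbf X\equiv1$, so that the two procedures coincide. Let alternative 1 return $1/p$ with probability $p$ and $0$ otherwise. Let alternative 2 return $1-1/p$ with probability $p$ and $1$ otherwise. Their means are $1$ and $0$.

With probability $(1-p)^{2n_0}$, the first stage returns only zeros for alternative 1 and only ones for alternative 2. Both sample variances then vanish, sampling stops, and alternative 2 is selected. Thus $\mathrm{PCS}_{\mathrm E}\le1-(1-p)^{2n_0}$ for every $\delta\le1$, and this is below $1-\alpha$ when $p$ is small.

## 5. Conclusions

The validity of Procedures TS and TS$^+$ follows from two elementary observations. An orthogonal projection separates the variance estimate from the fitted response, and conditioning on the rivals leaves only one comparison to win. The second observation holds for any independent estimators. With $m=d=1$ and $\mathbf X\equiv1$, the argument also proves the validity of Rinott's procedure without a correlation inequality.

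---

# E-Companion: Technical Proofs

## EC.1. Proof of Lemma 1

If alternative $j$ is selected, then $\mu_1(\mathbf x)-\mu_j(\mathbf x)\le e_j-e_1$. So $\mathrm{CS}(\mathbf x)$ occurs whenever $\max_{i\ge2}e_i-e_1<\delta$. Put $G(u):=\mathbb P(u-e_1<\delta)$. Conditioning on $e_2,\dots,e_k$ gives

$$
\mathbb P(\mathrm{CS}(\mathbf x))\ \ge\ \mathbb E\Big[G\big(\max_{i\ge2}e_i\big)\Big]\ \ge\ \mathbb E\Big[\prod_{i=2}^kG(e_i)\Big]\ =\ \prod_{i=2}^k\mathbb P(e_i-e_1<\delta).
$$

The second inequality holds because $G(\max_{i\ge2}e_i)$ is one of the factors $G(e_i)$, all of which lie in $[0,1]$. The equality holds by independence. ∎

## EC.2. Proof of Lemma 2

Drop the index $i$. Stack $\mathbf Z_1,\dots,\mathbf Z_{n_0}$ into a standard normal vector $\mathbf Z\in\mathbb R^{n_0m}$. Let $\xi$ be the squared distance from $\mathbf Z$ to the $d$-dimensional subspace

$$
L:=\{(\mathcal X\mathbf b,\dots,\mathcal X\mathbf b):\mathbf b\in\mathbb R^d\}.
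$$

Since $\widehat{\boldsymbol\beta}_0$ minimizes $\sum_{\ell\le n_0}\|\mathbf Y_\ell-\mathcal X\mathbf b\|^2$ over $\mathbf b$, we have $\nu S^2=\sigma^2\xi$. In particular, $N$ is a function of $\xi$.

Choose an orthonormal basis of $\mathbb R^{n_0m}$ whose first $d$ vectors span $L$. The coordinates of $\mathbf Z$ in this basis are independent standard normal variables, and $\xi$ is the sum of the squares of the last $\nu$. Hence $\xi\sim\chi^2_\nu$.

For fixed $n\ge n_0$, let $W_n:=\sum_{\ell\le n}\mathbf a^\top\mathbf Z_\ell$, which has law $\mathcal N(0,nV(\mathbf x))$ by (1). Because $(\mathbf a,\dots,\mathbf a)\in L$, the variable $W_n$ depends only on the first $d$ coordinates of $\mathbf Z$ and on the $\mathbf Z_\ell$ with $\ell>n_0$. It is therefore independent of $\xi$.

By (1) and (3), $\mathbf x^\top(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\sigma W_N/N$. Conditioning on $\xi$ fixes $N$ and leaves the law of each $W_n$ unchanged. The conditional law of this error is thus $\mathcal N(0,v)$ with $v=\sigma^2V(\mathbf x)/N$. Finally, $N\ge h^2S^2/\delta^2=h^2\sigma^2\xi/(\nu\delta^2)$ gives (4). ∎

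## EC.3. Proof of Theorem 1

If $\mathbf x=\mathbf 0$, all means are equal and $\mathrm{PCS}(\mathbf x)=1$. Otherwise put $c:=\nu V(\mathbf x)>0$, and label the alternatives so that $\mu_1(\mathbf x)$ is a largest mean.

Let $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ be given by Lemma 2. The pairs $(\xi_i,e_i)$ are independent across $i$. So, given $\boldsymbol\xi$, the errors $e_i$ are independent with laws $\mathcal N(0,v_i)$, where $h^2v_i\le\delta^2c/\xi_i$. Lemma 1, applied under this conditional law, yields

$$
\mathbb P(\mathrm{CS}(\mathbf x)\mid\boldsymbol\xi)\ \ge\ \prod_{i=2}^k\Phi\!\left(\frac{\delta}{\sqrt{v_1+v_i}}\right)\ \ge\ \prod_{i=2}^k\Phi\!\left(\frac{h}{\sqrt{c\,(\xi_1^{-1}+\xi_i^{-1})}}\right), \tag{5}
$$

where $\Phi(\delta/0)$ is read as $1$. The $\xi_i$ are independent with density $\eta$. Integrating over $\xi_2,\dots,\xi_k$ and then over $\xi_1$ gives $\mathrm{PCS}(\mathbf x)\ge Q(h,c,\eta)$. Averaging over $\mathbf X$ and using the definition of $h$ gives $\mathrm{PCS}_{\mathrm E}\ge1-\alpha$. ∎

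## EC.4. Proof of Theorem 2

As before, we may assume that $\mathbf x\ne\mathbf 0$ and that $\mu_1(\mathbf x)$ is a largest mean. Write $h=h_{\mathrm{Het}}$ and $c:=(n_0-1)V(\mathbf x)$.

Apply the scalar case of Lemma 2, in which the design matrix and the covariate both equal $1$, to the observations of each alternative $i$ at each design point $\mathbf x_j$. This gives an array $\boldsymbol\xi=(\xi_{ij})$ of independent $\chi^2_{n_0-1}$ variables. Given $\boldsymbol\xi$, the errors $e_{ij}:=\widehat Y_{ij}-\mathbf x_j^\top\boldsymbol\beta_i$ are independent with laws $\mathcal N(0,v_{ij})$, where $h^2v_{ij}\le\delta^2(n_0-1)/\xi_{ij}$.

By (1), $e_i=\sum_ja_je_{ij}$ and $\sum_ja_j^2=V(\mathbf x)$. So, given $\boldsymbol\xi$, the $e_i$ are independent with laws $\mathcal N(0,v_i)$, where

$$
h^2v_i=\sum_{j=1}^ma_j^2\,h^2v_{ij}\le\frac{\delta^2c}{\xi_i},\qquad \xi_i:=\min_j\xi_{ij}.
$$

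Hence (5) holds again. The $\xi_i$ are now independent with density $\gamma_{(1)}$, so integration gives $\mathrm{PCS}(\mathbf x)\ge Q(h,c,\gamma_{(1)})$. Averaging over $\mathbf X$ gives $\mathrm{PCS}_{\mathrm E}\ge1-\alpha$. ∎
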